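\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\cD}{\mathscr D}
\newcommand{\cE}{\mathscr E}
\newcommand{\cK}{\mathscr K}
\newcommand{\cM}{\mathscr M}
\newcommand{\cQ}{\mathscr Q}
\newcommand{\cS}{\mathscr S}
\newcommand{\cU}{\mathscr U}
\newcommand{\p}{\partial}
\DeclareMathOperator{\ad}{ad}
\newcommand{\Att}{\operatorname{Attain}^{(T)}(x_o)}
\newcommand{\Part}[1]{\par\bigskip\centerline{\large\it PART #1}\nopagebreak}

\title[Surrogate loops and good points]{Surrogate loops and good points\\ of real analytic control systems}
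\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B03, 93B05, 34H05}
\keywords{Local controllability; secondary distribution; surrogate vector fields; return method}

\begin{document}

\begin{abstract}
Giannotti, Spiro and Zoppello associate with a real analytic control system a secondary distribution and a family of surrogate vector fields. They give two criteria for the time-ordered flows of these fields to fill a neighbourhood of an attainable point in a leaf of the bracket generated distribution. We give a short proof of their Theorems A and B. Both criteria follow by choosing an ordered closed path of maximal rank and differentiating one inclusion, and the argument also covers certain brackets of arbitrary length. The secondary distribution must be formed with a vector field tangent to the last arc of the reference trajectory. This is a standing assumption in the body of the original paper, but it is missing from some of its statements, and we show by an example that it cannot be dropped.
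\end{abstract}

\maketitle

\section{Introduction}

Since time cannot run backwards, the Lie algebra rank condition does not decide whether a control system reaches all states near the end of a given trajectory. In \cite{GSZ1}, Giannotti, Spiro and Zoppello study this question for real analytic systems which need not be affine in the controls. Their Theorem A represents variations of the trajectory by ordered compositions of flows of \emph{surrogate fields}. Their Theorem B gives two conditions under which the constraint on the order does no harm. Applications appear in \cite{GSZ2}. The purpose of this paper is to give a much shorter proof of the two theorems.

Let us describe the setting. We consider a real analytic system
\begin{equation}\label{system}
\dot q^i=f^i(t,q,w),\qquad q\in\cQ=\bR^n,\quad w\in\cK\subset\bR^m,
\end{equation}
with $\cK$ open and connected. On $\cM=\bR\times\cQ\times\cK$ we put
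\[
\bT^o=\p_t+f^i\p_{q^i},\qquad \cD^I=\langle\p_{w^1},\dots,\p_{w^m}\rangle .
\]
A \emph{completed graph} is a continuous curve in $\cM$ made of finitely many compact real analytic arcs. Each arc is either the graph of a solution of \eqref{system}, run forward in time, or an arc along which only $w$ changes. The first and last arcs are of the former kind. We write $\Att$ for the set of end points of the completed graphs of duration $T>0$ issuing from $x_o$.

Fix such a completed graph, with end point $y_o$ and last arc $\gamma(t)=(t,q(t),\bar w(t))$. A \emph{reference field} is a real analytic vector field $\bT$ near $y_o$ such that $\bT-\bT^o$ takes values in $\cD^I$ and a final piece of $\gamma$ is an integral curve of $\bT$. One such field is
\[
\bT=\bT^o+\dot{\bar w}^\alpha(t)\,\p_{w^\alpha},
\]
which is just $\bT^o$ if $\bar w$ is constant. Fix a reference field $\bT$ and a real analytic frame $W_1,\dots,W_m$ of $\cD^I$ near $y_o$, for instance $W_\alpha=\p_{w^\alpha}$. Denoting by $\Phi^X_s$ the flow of a field $X$, we set
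\[
W^{(k)}_\alpha=(\ad\bT)^kW_\alpha\quad(k\ge0),\qquad W^\tau_\alpha=(\Phi^{\bT}_\tau)_*W_\alpha .
\]
The fields $\lambda^\alpha W^\tau_\alpha$, with $\lambda^\alpha\in\bR$, are the \emph{surrogate fields of depth $\tau$}.

For $A\subset\{1,\dots,m\}$, let $V^A$ be the module of local real analytic fields generated by the $W^{(k)}_\alpha$ with $\alpha\in A$ and $k\geq0$. Let $\cD^A_y$ be the space of their values at $y$. Let $\cE^A_y\supset\cD^A_y$ be the space of values at $y$ of the Lie algebra generated by these $W^{(k)}_\alpha$ or, equivalently, by $V^A$. When $A=\{1,\dots,m\}$ we write $V^{II}$, $\cD^{II}$ and $\cE$. The pair $(V^{II},\cD^{II})$ is the \emph{secondary distribution}.

\begin{thmA}
Let $y_o\in\Att$ and let $\bT$ be a reference field. For all sufficiently small $\delta>0$ and all sufficiently small neighbourhoods $\cU$ of $y_o$, the following hold.
\begin{enumerate}[label=\rm(\arabic*),leftmargin=22pt]
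\item If $Y_1,\dots,Y_p$ are surrogate fields of depths $\delta>\tau_1>\dots>\tau_p>0$, then
\begin{equation}\label{ordered}
\Phi^{Y_p}_{s_p}\circ\dots\circ\Phi^{Y_1}_{s_1}(y_o)\in\Att
\end{equation}
for all $s_j\in\bR$ such that the flow lines involved stay in $\cU$.
\item Surrogate fields take values in $\cD^{II}$ wherever they are defined. Those with depth in $(0,\delta)$ belong to $V^{II}$ on $\cU$.
\item For every non-empty open interval $I\subset(0,\delta)$, the module $V^{II}$ is generated on $\cU$ by finitely many surrogate fields with distinct depths in $I$.
\end{enumerate}
\end{thmA}

The points \eqref{ordered} lie in the leaf $\cS$ of $\cE|_{\cU}$ through $y_o$. Following \cite[Def.~7.4]{GSZ1}, we call $y_o$ \emph{$\bT$-good} if it is the centre of a \emph{surrogate leaflet} of dimension $M=\dim\cS$. This means that some expression \eqref{ordered}, in which each $s_j$ is a smooth function of one of $M$ parameters, is a regular parametrisation of a neighbourhood of $y_o$ in $\cS$.

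\begin{thmB}
In the setting of Theorem A, suppose that one of the following conditions holds:
\begin{enumerate}[leftmargin=22pt]
\item[$(\alpha)$] $\cE_{y_o}=\cD^{II}_{y_o}$;
\item[$(\beta)$] $\cE_{y_o}$ is spanned by $\cD^{II}_{y_o}$ and by vectors $[X,Y]_{y_o}$ with $Y\in V^{II}$ and $X\in V^{\{\beta\}}$, where $\beta$ ranges over the indices such that $\cE^{\{\beta\}}_{y_o}=\cD^{\{\beta\}}_{y_o}$.
\end{enumerate}
Then $y_o$ is $\bT$-good, with depths in any prescribed non-empty open subinterval of $(0,\delta)$. In particular, $\Att$ contains a neighbourhood of $y_o$ in $\cS$.
\end{thmB}

These conditions concern only the point $y_o$. They are implied by the hypotheses of \cite[Thm.~B and Thms.~7.8, 7.12, 7.14]{GSZ1}, as we check in \S\ref{compare}.

One point of the formulation needs comment. That $\gamma$ is an integral curve of $\bT$ is a standing assumption of \cite[\S5.2]{GSZ1}. In the Introduction of that paper, however, $\cD^{II}$ is formed with $\bT^o$ whatever $\gamma$ may be, and its Remark 7.5 and Corollary 7.6 assert that goodness does not depend on the last arc. Read in that way, both theorems are false, as Example \ref{counter} shows. We therefore keep the assumption in the statements.

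The proof of Theorem B in \cite{GSZ1}, the only one we know, uses a normal form for the generators of $V^{II}$, Vandermonde estimates, a stratification, and second order expansions of corrected commutators of flows. We need none of these. Among the ordered paths \eqref{ordered} which return to $y_o$, we take one whose end point map has maximal rank, and we let $R$ be the image of its differential. Next we prolong it by a path $G$ which can itself be closed up. Maximality forces $(G^*Y)_{y_o}\in R$ for a surrogate field $Y$ inserted after $G$, and differentiation with respect to $G$ puts the required brackets in $R$. The closing path contributes only a linear isomorphism, so it never has to be estimated. This gives Theorem \ref{main}, which contains both criteria and applies also to certain brackets of arbitrary length.

Several of the ideas are classical. The choice of a composition of flows of maximal rank is the device of Krener's proof of accessibility \cite{Kr}. Linearising along a non-trivial closed path is Coron's return method \cite{Co}, and closed paths of full rank express normal self-reachability, for which see Grasse \cite{Gr}. The conjugation of flows and the linear differential equation in \S\ref{secA} are standard tools \cite{AS}; the former is also how Theorem A\,(1) is proved in \cite{GSZ1}. General sufficient conditions for local controllability, based on weighted brackets, are due to Sussmann \cite{Su} and to Bianchini and Stefani \cite{BS}. A recent one, whose proof also proceeds by induction with loops of a subsystem, is due to Beauchard and Marbach \cite{BM}. We use none of these conditions, and we do not claim that the controllability consequences of Theorem B lie outside their range.

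The paper has three parts. Part I (\S\ref{prelim}) recalls two facts on real analytic objects. Part II (\S\ref{secA}) proves Theorem A. Part III contains the proof of Theorem B (\S\ref{secB}), followed by an application and three examples (\S\ref{secEx}).

\Part{I}

\section{Real analytic maps and distributions}\label{prelim}

\subsection{The span of a real analytic map}

\begin{lem}\label{span}
Let $u$ be a real analytic map from a connected open neighbourhood of $0\in\bR^k$ to a finite dimensional vector space. The values of $u$ on any non-empty open subset span the same subspace as the Taylor coefficients of $u$ at $0$.
\end{lem}

\begin{proof}
A linear form $\xi$ annihilates either set if and only if $\xi\circ u\equiv0$.
\end{proof}

\subsection{Leaves}
We use the following theorem.

\begin{theo}[Nagano \cite{Na}]\label{nagano}
Let $L$ be a Lie algebra of real analytic vector fields on a real analytic manifold, and put $L_y=\{X_y:X\in L\}$. The manifold is the disjoint union of maximal connected immersed real analytic submanifolds, the \emph{leaves}, whose tangent space at each point $y$ is $L_y$.
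\end{theo}

A smooth field with values in the spaces $L_y$ restricts to a field on each leaf. Its integral curves therefore stay in one leaf, locally by uniqueness and globally by connectedness. Leaves always carry their own manifold topology.

\Part{II}

\section{Surrogate fields and the secondary distribution}\label{secA}

\subsection{The choice of $\cU$ and $\delta$}
We abbreviate $\Phi_\tau=\Phi^{\bT}_\tau$. The ring of germs of real analytic functions at $y_o$ is Noetherian, so the submodules generated by the germs $W_\beta^{(k)}$, $k<r$, stabilise as $r$ grows. Hence there is an $r\ge1$ such that
\begin{equation}\label{noether}
W^{(r)}_\alpha=\sum_{k<r}\sum_\beta c^{k\beta}_\alpha\,W^{(k)}_\beta\qquad(1\le\alpha\le m)
\end{equation}
on a neighbourhood $\cU'$ of $y_o$, with real analytic coefficients. Applying $\ad\bT$ repeatedly, we see that the $rm$ fields $W_\beta^{(k)}$, $k<r$, generate $V^{II}$ on $\cU'$.

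From now on $\cU$ is a relatively compact open neighbourhood of $y_o$, and $\delta>0$ is such that $\Phi_\tau(\overline{\cU})\subset\cU'$ for $|\tau|\le\delta$ and $\Phi_{-\tau}(y_o)$ lies on $\gamma$ for $0\le\tau\le\delta$. The vector $W^\tau_\alpha|_y$ is real analytic in $(\tau,y)$, and
\begin{equation}\label{taylor}
\p_\tau^kW^\tau_\alpha=(-1)^k\,\Phi_{\tau*}W^{(k)}_\alpha .
\end{equation}
Lemma \ref{span} then gives
\begin{equation}\label{values}
W^\tau_\alpha|_y\in\cD^{\{\alpha\}}_y\qquad\text{whenever $\Phi_{-\tau}(y)$ is defined.}
\end{equation}

\subsection{Proof of Theorem A}
(1) Write $Y_j=\Phi_{\tau_j*}Z_j$ with $Z_j=\lambda_j^\alpha W_\alpha$. Since $\Phi^{Y_j}_s=\Phi_{\tau_j}\circ\Phi^{Z_j}_s\circ\Phi_{-\tau_j}$, the point \eqref{ordered} equals
\[
\Phi_{\tau_p}\circ\Phi^{Z_p}_{s_p}\circ\Phi_{\tau_{p-1}-\tau_p}\circ\dots\circ\Phi_{\tau_1-\tau_2}\circ\Phi^{Z_1}_{s_1}\big(\Phi_{-\tau_1}(y_o)\big).
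\]
The flows of the $Z_j$ change only $w$. The intervening flows of $\bT$ trace graphs of solutions, for positive times whose sum is $\tau_1$. Substituting this path for the piece of $\gamma$ from $\Phi_{-\tau_1}(y_o)$ to $y_o$, we get a completed graph of duration $T$.

(2) The first claim is \eqref{values}. For the second, fix $y\in\overline{\cU}$. By \eqref{noether} and \eqref{taylor}, the curves $u_\alpha(\tau)=W^\tau_\alpha|_y$ solve the linear system
\[
\p^r_\tau u_\alpha=\sum_{k<r}\sum_\beta(-1)^{r-k}\,c_\alpha^{k\beta}(\Phi_{-\tau}(y))\;\p^k_\tau u_\beta,\qquad|\tau|<\delta .
\]
Let $(e_{k\alpha})$ be the standard basis of $\bR^{rm}$. Let $b_\alpha(\tau,y)\in\bR^{rm}$ solve the same system, with initial data $\p_\tau^kb_\alpha(0,y)=(-1)^ke_{k\alpha}$ for $k<r$. The $b_\alpha$ are real analytic in $(\tau,y)$. By uniqueness of solutions,
\begin{equation}\label{expand}
W^\tau_\alpha=\sum_{k<r}\sum_\beta b^{k\beta}_\alpha(\tau,\cdot)\,W^{(k)}_\beta\in V^{II}.
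\end{equation}

(3) By Lemma \ref{span} and the initial data, for each $y$ the vectors $b_\alpha(\tau,y)$, with $1\le\alpha\le m$ and $\tau\in I$, span $\bR^{rm}$. By compactness, there are finitely many pairs $(\alpha_i,\tau_i)$, $\tau_i\in I$, such that the $b_{\alpha_i}(\tau_i,y)$ span $\bR^{rm}$ for every $y\in\overline{\cU}$. This condition is open, so the $\tau_i$ may be taken distinct. The matrix $\mathsf b(y)$ with these rows has the real analytic left inverse $(\mathsf b^t\mathsf b)^{-1}\mathsf b^t$. Thus \eqref{expand} can be solved for the generators $W^{(k)}_\beta$ in terms of the fields $W^{\tau_i}_{\alpha_i}$.\qed

\Part{III}

\section{Surrogate loops and good points}\label{secB}

\subsection{Loops}
All flows in this section are taken in $\cU$. For $A\subset\{1,\dots,m\}$, let $\cS^A$ be the leaf of $\cE^A|_{\cU}$ through $y_o$. By \eqref{values}, the flows of the fields $W_\alpha^\tau$ with $\alpha\in A$ preserve $\cS^A$.

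\begin{definition}\label{loop}
Let $I\subset(0,\delta)$ be a non-empty open interval. An \emph{$(A,I)$-chain} is a family of local diffeomorphisms
\[
P_s=\Phi^{X_p}_{s_p}\circ\dots\circ\Phi^{X_1}_{s_1},\qquad X_j=W^{\tau_j}_{\alpha_j},
\]
with $\alpha_j\in A$ and with $\tau_1>\dots>\tau_p$ in $I$. An \emph{$(A,I)$-loop} is such a chain together with a value $s_o\in\bR^p$ for which $P_{s_o}(y_o)=y_o$. Its \emph{rank} is the rank at $s_o$ of the map $s\mapsto P_s(y_o)\in\cS^A$. The set $A$ is \emph{good} if for every $I$ there is an $(A,I)$-loop of rank $\dim\cS^A$.
\end{definition}

We allow $p=0$, which gives a loop of rank $0$. In particular, the empty set is good.

\subsection{A criterion for goodness}

\begin{theo}\label{main}
Let $A\subset\{1,\dots,m\}$. Suppose that $\cE^A_{y_o}$ is spanned by vectors
\begin{equation}\label{brackets}
[X_1,[X_2,\dots[X_k,Y]\dots]]_{y_o},\qquad k\ge0,\quad Y\in V^A,\quad X_1,\dots,X_k\in V^B,
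\end{equation}
where $B$ is a good subset of $A$, which may change from one vector to another. Then $A$ is good.
\end{theo}

\begin{proof}
Fix $I=(a,b)$ and choose an $(A,I)$-loop $(P,s_o)$ of maximal rank. Let $R\subset\cE^A_{y_o}$ be the image of the differential of $s\mapsto P_s(y_o)$ at $s_o$. We fix a good set $B\subset A$ and show that $R$ contains the vectors \eqref{brackets}.

Choose $a<c'<c<b$ with $c$ smaller than all depths in $P$. For $\beta_1,\dots,\beta_k\in B$, $\alpha\in A$ and $c>\tau_1>\dots>\tau_{k+1}>c'$, put
\[
X_i=W^{\tau_i}_{\beta_i},\qquad Y=W^{\tau_{k+1}}_\alpha,\qquad G_z=\Phi^{X_k}_{z_k}\circ\dots\circ\Phi^{X_1}_{z_1}\quad(z\in\bR^k).
\]

\emph{Step 1: closing up $G_z$.} Since $B$ is good, there is a $(B,(a,c'))$-loop $(H,u_o)$ of rank $\dim\cS^B$. The map $(z,u)\mapsto H_u\circ G_z(y_o)$ takes values in $\cS^B$ and sends $(0,u_o)$ to $y_o$. At that point its differential with respect to $u$ is onto $T_{y_o}\cS^B$. By the implicit function theorem, for each small $z$ there is a $u$ with $H_u\circ G_z(y_o)=y_o$.

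\emph{Step 2: using maximality.} For such $z$ and $u$, consider
\[
H_u\circ\Phi^Y_v\circ G_z\circ P_s .
\]
Its depths decrease, and at $s=s_o$, $v=0$ it fixes $y_o$. It is therefore an $(A,I)$-loop. The derivatives of its end point with respect to $s$ and $v$ span the image of
\[
R+\bR\,(G_z^*Y)_{y_o}
\]
under the isomorphism $d(H_u\circ G_z)_{y_o}$. The rank of this loop cannot exceed $\dim R$. Hence
\begin{equation}\label{key}
(G_z^*Y)_{y_o}\in R\qquad\text{for all small }z .
\end{equation}

\emph{Step 3: differentiating.} We have $G_z^*=(\Phi^{X_1}_{z_1})^*\cdots(\Phi^{X_k}_{z_k})^*$. Applying $\p_{z_1}\cdots\p_{z_k}$ to \eqref{key} at $z=0$ gives
\[
[W^{\tau_1}_{\beta_1},\dots[W^{\tau_k}_{\beta_k},W^{\tau_{k+1}}_\alpha]\dots]_{y_o}\in R .
\]
The left side is real analytic in $(\tau_1,\dots,\tau_{k+1})\in(-\delta,\delta)^{k+1}$, and the inclusion holds on a non-empty open subset. By Lemma \ref{span} and \eqref{taylor}, $R$ contains the values at $y_o$ of all fields
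\[
[W^{(l_1)}_{\beta_1},\dots[W^{(l_k)}_{\beta_k},W^{(l)}_\alpha]\dots],\qquad k\ge0,\quad l_i,l\geq 0,\quad\beta_i\in B,\quad\alpha\in A .
\]
The module $N$ generated by these fields contains $V^A$, and so it contains $V^B$. The identity
\[
[gX,hZ]=gh[X,Z]+gX(h)Z-hZ(g)X
\]
shows that $[V^B,N]\subset N$. Thus $R$ contains every vector \eqref{brackets}. Since $B$ was arbitrary, $R=\cE^A_{y_o}$.
\end{proof}

\subsection{Proof of Theorem B}\label{proofB}
Theorem \ref{main} with $k=0$ and $B=\emptyset$ says that $A$ is good whenever $\cE^A_{y_o}=\cD^A_{y_o}$. Under $(\alpha)$, it follows that $\{1,\dots,m\}$ is good. Under $(\beta)$, it follows that each singleton $\{\beta\}$ in the hypothesis is good, and a second application, with $k\le1$, shows that $\{1,\dots,m\}$ is good.

In both cases there is a loop $(P,s_o)$ of rank $M=\dim\cS$ with depths in the prescribed interval. Select $M$ of the variables $s_j$ for which the partial derivatives of $P_s(y_o)$ at $s_o$ are independent, and freeze the others. By the inverse function theorem, the resulting map parametrises a neighbourhood of $y_o$ in $\cS$. Its image lies in $\Att$ by Theorem A\,(1).\qed

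\subsection{Comparison with the original statements}\label{compare}
We first consider the hypotheses. In \cite{GSZ1} a system has \emph{type $\mu$} if $\cE$ is spanned by brackets of at most $\mu$ fields of the secondary distribution, so type $1$ gives $(\alpha)$.

A point is \emph{of the first kind} \cite[Thm.~7.8]{GSZ1} if, near that point, $\cD^{II}$ is regular and involutive on its stratum. The stratum contains the leaf $\cS$, to which all fields of $V^{II}$ are tangent. Their iterated brackets at $y_o$ can thus be computed on $\cS$, and they lie in $\cD^{II}_{y_o}$. This is again $(\alpha)$. In the same way, if $y_o$ is of the first kind for the sub-distribution $V^{\{\beta\}}$, then $\cE^{\{\beta\}}_{y_o}=\cD^{\{\beta\}}_{y_o}$.

The criteria for type $2$ \cite[Thms.~7.12 and 7.14]{GSZ1} ask for generators of $\cE$ on the stratum which are either fields of $V^{II}$ or brackets $[X,Y]$ of two such fields. In each bracket, $X$ must belong to some $V^{\{\beta\}}$ for which $y_o$ is of the first kind. (In Theorem 7.14 the fields are surrogate fields, which lie in $V^{II}$ by Theorem A\,(2).) This gives $(\beta)$, and the further requirements made there are not needed.

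We turn to the conclusion. Part (b) of \cite[Def.~7.4]{GSZ1} asks that goodness persist when $\bT$ is pushed forward by a diffeomorphism $\varphi$ preserving the leaves of $\cD^I$. As in \cite[Prop.~7.7]{GSZ1}, where $\varphi$ must fix $y_o$ for the leaflet to keep its centre, this is automatic: $\varphi$ carries leaflets for $(\bT,W_\alpha)$ to leaflets for $(\varphi_*\bT,\varphi_*W_\alpha)$. The Introduction of \cite{GSZ1} describes goodness as the equality, near $y_o$, of the set of points \eqref{ordered} with the local orbit $\cS$. To obtain this form, take for $\cU$ a small coordinate box in which $\cS$ is a coordinate slice. The points \eqref{ordered} lie in that slice and, by Theorem B, fill a neighbourhood of $y_o$ in it.

\begin{rem}
Only the real analyticity of $\bT$ and the $W_\alpha$ was used in Theorem \ref{main} and in Theorem A\,(2),\,(3). These results therefore hold for the abstract rigged distributions of \cite{GSZ1} as well.

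We have defined $V^{II}$ by its generators $W^{(k)}_\alpha$, as is done in the Introduction, the examples and the proofs of \cite{GSZ1}. The alternative description at the start of its \S5.1, which allows brackets with all fields $\bT+W$, $W\in\cD^I$, can give a larger module. For $\dot q=w^2$ it contains $\p_q$, whereas the $W^{(k)}$ formed with $\bT^o$ generate only $\langle\p_w,w\p_q\rangle$.
\end{rem}

\section{Applications and limits of the criteria}\label{secEx}

\begin{cor}
Suppose that $f(t,q_o,w_o)=0$ for all $t$, and take $\bT=\bT^o$ and $y_o=(T,q_o,w_o)$ with $T>0$. Assume that $\{1,\dots,m\}$ is good, as it is under $(\alpha)$ or $(\beta)$, and that $\cE_{y_o}$ projects onto $T_{q_o}\cQ$. Then the states reachable from $q_o$ in the time interval $[0,T]$, at time exactly $T$, contain a neighbourhood of $q_o$.
\end{cor}

\begin{proof}
The field $\bT^o$ is a reference field for the constant solution issuing from $x_o=(0,q_o,w_o)$. By \S\ref{proofB}, $\Att$ contains a neighbourhood of $y_o$ in $\cS$. The projection $\cS\to\cQ$ is a submersion at $y_o$.
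\end{proof}

In the next two examples, $n=1$, $m=2$, $W_\alpha=\p_{w^\alpha}$, $\bT=\bT^o$, and the reference solution is identically zero.

\begin{example}[Longer brackets]
Let $\dot q=(w^1)^kw^2$ with $k\ge1$. The non-zero generators of $V^{II}$ are $W_1$, $W_2$ and
\[
W_1^{(1)}=-k(w^1)^{k-1}w^2\,\p_q,\qquad W_2^{(1)}=-(w^1)^k\,\p_q .
\]
The fields $W_1$ and $W_1^{(1)}$ are tangent to the $w^1$-axis through $y_o$. Hence $\cE^{\{1\}}_{y_o}=\cD^{\{1\}}_{y_o}$, and $\{1\}$ is good. Since $(\ad W_1)^kW_2^{(1)}=-k!\,\p_q$, Theorem \ref{main} shows that $\{1,2\}$ is good. The coefficients of $\p_q$ vanish to order $k$ at $w=0$, so no bracket of fewer than $k+1$ fields of $V^{II}$ produces $\p_q$ at $y_o$. For $k\ge2$ the system is thus not of type $1$ or $2$.
\end{example}

\begin{example}[Good sets cannot be mixed]
Let $\dot q=(w^1w^2)^2$. As above, $\{1\}$ and $\{2\}$ are good, and
\[
[W_1,[W_2,[W_2,W_1^{(1)}]]]=-4\,\p_q .
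\]
But $q$ never decreases, so $y_o$ is not $\bT$-good. The fields $X_1,\dots,X_k$ of one bracket \eqref{brackets} therefore cannot be allowed to come from different good sets.
\end{example}

\begin{example}[The reference field is needed]\label{counter}
Let $\dot q=(w-t)^2$ with $q,w\in\bR$. Then
\[
[\bT^o,\p_w]=-2(w-t)\,\p_q,\qquad[\bT^o,[\bT^o,\p_w]]=2\,\p_q .
\]
The secondary distribution formed with $\bT^o$ is $\langle\p_q,\p_w\rangle$. It is regular and involutive everywhere, and its leaves are the planes $t=\text{const}$. The control $\bar w(t)=t$ joins $x_o=(0,0,0)$ to $y_o=(T,0,T)$.

However, $q\ge0$ on $\Att$, so this set contains no neighbourhood of $y_o$ in the leaf. Moreover, every field $Y$ with $\Phi^Y_s(y_o)\in\Att$ for small $|s|$ satisfies $dq(Y_{y_o})=0$, so such fields cannot generate this distribution. Both Theorem A and Theorem B thus fail if $\cD^{II}$ is formed with $\bT^o$. With the reference field $\bT=\bT^o+\p_w$ one finds $V^{II}=\langle\p_w,(w-t)\p_q\rangle$, and neither $(\alpha)$ nor $(\beta)$ holds at $y_o$.

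The independence from the last arc is derived in \cite{GSZ1} from its Remark 3.3, according to which a diffeomorphism preserving the leaves of $\cD^I$ preserves $\bT^o$ modulo $\cD^I$. This fails in general, because such a map changes the value of $w$ at which $f$ is evaluated. For this reason a reference field takes the place of $\varphi_*(\bT^o)$ in our statement of Theorem A.
\end{example}

\end{document}
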